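\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmicx}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{rmk}{Remark}

\title{Minimax-Rate Identification of Stable Linear Time-Periodic Systems with a Single Periodic Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately a stable linear time-periodic (LTP) system can be identified from steady-state data with periodic inputs. Consider a system of order $n_x$ and period $P$, with $n_u$ inputs and $n_y$ outputs, observed for $T$ samples in sub-Gaussian noise of known level $\sigma$. One sufficiently long multisine experiment is shown to give a squared $\mathcal H_2$ error of order $\sigma^2n_x[P(n_u+n_y)+\ln(1+L/n_x)]/T$, plus a term for the impulse response beyond lag $L$. The constants are absolute, the order may be unknown, and only an upper bound on the period is needed. For white Gaussian noise and $2\le n_x<L$, no estimator and no open-loop periodic experiment of the same power has a better worst-case rate. The optimal estimator solves a nonconvex problem. When the order and period are known, a polynomial-time subspace method attains the rate up to logarithmic factors. When the period is known, a randomized multisine gives strongly consistent state-space estimates for any input-independent noise with bounded second moments.
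\end{abstract}

\begin{IEEEkeywords}
Identification, time-varying systems, subspace methods, minimax estimation.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{R}{otating} machines, power converters, and nonlinear systems close to a limit cycle are commonly described by linear time-periodic (LTP) models \cite{Bittanti}. Such a model has one set of matrices for each instant of the period. Since the period may be long, it matters how the cost of identification grows with it.

State-space LTP models can be estimated by subspace methods in the time domain \cite{Verhaegen,Hench} or in the frequency domain \cite{Uyanik}. The starting point of this paper is the work of Yin, Iannelli, and Smith \cite{YIS}, who combine time-lifting with the method of \cite{McKelvey}. Their Theorem~1 states that the estimated matrices converge with probability one, up to a similarity transform. It requires the period $P$, the order, and an ensemble of at least $Pn_u$ experiments, and it gives no rate. Later work develops cyclic reformulations \cite{Okajima1,Okajima2} and procedures for varying state dimensions \cite{Ankarali}. To our knowledge, the optimal finite-sample accuracy has not been determined.

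More is known for linear time-invariant (LTI) systems. Finite-sample bounds are available for Ho--Kalman realization \cite{Oymak} and for frequency response estimation with periodic inputs \cite{Tsiamis}. The closest result is due to Lee \cite{Lee}. With white Gaussian input and output noise, his algorithm has a squared $\mathcal H_2$ error of order $\sigma^2n_x(n_u+n_y+\ln L)\ln L/T$, apart from truncation terms. Ostrovskii \cite{Ostrovskii} obtains near-optimal rates for scalar signals that obey a linear recurrence. However, LTI bounds do not transfer efficiently by lifting. The lifted system has a feedthrough matrix with about $P^2n_un_y/2$ nonzero entries, whose rank typically grows with $P$. The resulting bounds are quadratic in $P$. The key idea of this work is to measure the size of the LTP model set in Floquet coordinates, through the dimension of a space of polynomials. These coordinates may be ill-conditioned or fail to exist, but neither problem affects the dimension count.

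The technical contribution is a finite-sample version of the consistency theorem of \cite{YIS}. Under sub-Gaussian noise and an excitation condition, Theorem~\ref{thm:1} gives a squared $\mathcal H_2$ bound that is linear in $P$. Its noise term involves no Hankel singular values or pole separation. The theorem also gives almost sure recovery of the period, the state dimensions, and the state-space matrices, with a rate. The excitation condition covers the ensembles of \cite{YIS} and can be met by one experiment. Theorem~\ref{thm:3} shows that the rate is minimax optimal, including its logarithmic term, for white Gaussian noise and $2\le n_x<L$. Compared with \cite{YIS}, the optimal estimator needs a tail condition on the noise and the solution of a nonconvex problem. Theorem~\ref{thm:2} therefore analyzes two polynomial-time variants for a known period. The first, given the order, loses only logarithmic factors. The second is strongly consistent from one randomized experiment, for input-independent noise that need not have zero mean or decaying covariances.

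\section{Problem Statement}
\label{sec:form}

Consider the discrete-time LTP system
\begin{equation}
x(t+1)=A_tx(t)+B_tu(t),\qquad y_0(t)=C_tx(t),
\label{eq:sys}
\end{equation}
where $u\in\mathbb R^{n_u}$, $y_0\in\mathbb R^{n_y}$, and $x(t)\in\mathbb R^{n_t}$. The matrices are $P$-periodic, and the order is $n_x=\max_tn_t\ge1$. The impulse response is
\begin{equation}
g^t_r=C_tA_{t-1}\cdots A_{t-r+1}B_{t-r},\qquad r\ge1.
\label{eq:imp}
\end{equation}
In statements about recovering the state-space model, \eqref{eq:sys} is taken to be reachable and observable at every $t$, and $P$ is the least period of $g$ in $t$. The $\mathcal H_2$ bounds need neither property.

A \emph{response} is an array $f=(f^t_r)$ of real $n_y\times n_u$ matrices that is periodic in $t\in\mathbb Z$ and absolutely summable in the lag $r\ge1$. If $Q$ is any period of $f$, its $\mathcal H_2$ norm is given by
\[
\norm f^2=\frac1Q\sum_{t=0}^{Q-1}\sum_{r\ge1}\norm{f^t_r}_F^2 .
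\]
Vectors carry the Euclidean norm, and $\norm\cdot_2$ is the spectral norm. For a horizon $L$, let $g_{[i]}$ be the part of $g$ with lags $iL<r\le(i+1)L$, and define the tail
\[
\eta_L(g)=\sum_{i\ge1}\norm{g_{[i]}}.
\]
For a fixed stable system, $\eta_L(g)$ decays exponentially in $L$.

\textbf{Given:} $J\ge1$ experiments with known periodic inputs $u^i$ and steady-state outputs $y^i(t)=y^i_0(t)+w^i(t)$, $0\le t<T_i$. The total length is $T=\sum_iT_i$. Stacking all samples gives
\[
Y=\Phi g+w,
\]
where $\Phi f$ collects the vectors $\sum_rf^t_ru^i(t-r)$. Random inputs are independent of the noise, and the assumptions below are then conditional on them.

\textbf{Assumptions:}
\begin{enumerate}
\item The monodromy matrix $A_{P-1}\cdots A_0$ has spectral radius less than one.
\item The period $P$ lies in a known finite set $\mathcal P$, with largest element $\bar P$.
\item There are $0<\lambda\le\Lambda$ such that
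\begin{equation}
\lambda T\norm f^2\le\norm{\Phi f}^2\le\Lambda T\norm f^2
\label{eq:pe}
\end{equation}
for every $f$ that is supported on $L$ consecutive lags and has period $\operatorname{lcm}(p,p')$ for some $p,p'\in\mathcal P$.
\item The noise is sub-Gaussian with known parameter $\sigma^2>0$, i.e., $\E\exp(v^\top w)\le\exp(\sigma^2\norm v^2/2)$ for all $v$.
\end{enumerate}
Assumption~4 allows coloured and nonstationary noise. It holds for every zero-mean Gaussian $w$ with covariance at most $\sigma^2I$.

\textbf{Objective:} estimate $g$ in the $\mathcal H_2$ norm, and recover $P$, $n_t$, and the matrices in \eqref{eq:sys}. For a model with the correct period and dimensions, the state-space error is
\[
\mathcal E=\inf_{S}\max_t\norm{\begin{bmatrix}A_t&B_t\\C_t&0\end{bmatrix}-\begin{bmatrix}S_{t+1}&0\\0&I\end{bmatrix}\begin{bmatrix}\hat A_t&\hat B_t\\\hat C_t&0\end{bmatrix}\begin{bmatrix}S_t^{-1}&0\\0&I\end{bmatrix}}_F,
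\]
where the $S_t$ are nonsingular and $P$-periodic. In this notation, the conclusion of \cite[Theorem~1]{YIS} is $\mathcal E\to0$ w.p.~1.

\section{Excitation of LTP Systems by a Single Input}
\label{sec:input}

An ensemble is needed in \cite{YIS} because the full lifted frequency response is estimated at every frequency. This can be avoided by choosing an input period coprime to $P$, so that each phase of the system meets each phase of the input. A single periodic input was used earlier for periodic finite impulse response models in \cite{YinMehr}.

Let $|z_k|=1$ and $z_{N-k}=\bar z_k$, with indices modulo $N$. Define a real multisine $\psi$ and the input channels by
\begin{equation}
\psi(t)=\frac1{\sqrt N}\sum_{k=0}^{N-1}z_k\mathrm e^{j2\pi kt/N},\qquad u_m(t)=\psi\big(t-(m-1)L\big),\quad m=1,\dots,n_u.
\label{eq:input}
\end{equation}
Each channel has unit power.

\begin{lm}
\label{lm:input}
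Let $J=1$, and use the input \eqref{eq:input} with $N\ge n_uL$ coprime to every $p\in\mathcal P$. Then Assumption~3 holds
\begin{enumerate}
\item with $\lambda=\Lambda=1$, if $\mathcal P=\{P\}$ and $T$ is a multiple of $NP$;
\item with $\lambda=1/2$ and $\Lambda=2$, if $T\ge N\bar P^2$.
\end{enumerate}
\end{lm}

\begin{IEEEproof}
Since $|z_k|=1$, the sum $\sum_{t=0}^{N-1}\psi(t-a)\psi(t-b)$ equals $N$ if $a\equiv b\pmod N$, and zero otherwise. Let $f$ be as in Assumption~3, with period $Q=\operatorname{lcm}(p,p')$. The delays $r+(m-1)L$ that occur in $\Phi f$ are $n_uL$ consecutive integers, so they are distinct modulo $N$. As $Q$ and $N$ are coprime, the pair $(t\bmod Q,\ t\bmod N)$ takes each value once in any block of $NQ$ consecutive samples. Over such a block,
\[
\sum_t\Big\lVert\sum_rf^t_ru(t-r)\Big\rVert^2=N\sum_{\tau=0}^{Q-1}\sum_r\norm{f^\tau_r}_F^2=NQ\norm f^2 .
\]
The record contains $\lfloor T/(NQ)\rfloor$ disjoint blocks and is covered by $\lceil T/(NQ)\rceil$ blocks. Both claims follow.
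\end{IEEEproof}

\begin{rmk}
The ensembles of \cite{YIS} satisfy Assumption~3 with $\mathcal P=\{P\}$, $L=NP$, and $T=JNP$. Let $\tilde U_k\in\mathbb C^{Pn_u\times J}$ be the discrete Fourier transform (DFT) of the lifted inputs, which has full row rank there. Let $F_k$ be the lifted frequency response of $f$. Parseval's identity gives $\norm{\Phi f}^2=N^{-1}\sum_k\lVert F_k\tilde U_k\rVert_F^2$ and $\sum_k\norm{F_k}_F^2=NP\norm f^2$. Thus $\lambda$ and $\Lambda$ can be taken as the extreme eigenvalues of the matrices $\tilde U_k\tilde U_k^{\mathsf H}/(JN)$.
\end{rmk}

\section{Complexity of LTP Model Sets}
\label{sec:complexity}

Let $\mathcal M(n,p)$ be the set of impulse responses of real $p$-periodic systems with $n$ states, stable or not, set to zero beyond lag $L$. Padding the state with zeros shows that $g_{[0]}\in\mathcal M(n_x,P)$. This section shows that the effective dimension of $\mathcal M(n,p)$ is at most a constant times
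\begin{equation}
d(n,p)=np(n_u+n_y)+n\ln(1+L/n).
\label{eq:d}
\end{equation}
Note that $d(n,p)\ge2np\ge2$.

\subsection{Dimension count in Floquet coordinates}

\begin{lm}
\label{lm:dim}
Let $d=d(n,p)$ and $k=\lceil18d\rceil$. The real polynomials of degree at most $k$ in the entries of $f$, regarded as functions on $\mathcal M(n,p)$, form a space of dimension at most $\mathrm e^{9d}$.
\end{lm}

\begin{IEEEproof}
Suppose first that $A_{p-1}\cdots A_0$ has distinct nonzero eigenvalues. Write it as $S_0\Gamma^pS_0^{-1}$, where $S_0$ and $\Gamma=\operatorname{diag}(\mu_1,\dots,\mu_n)$ are complex. The matrices $S_t=A_{t-1}\cdots A_0S_0\Gamma^{-t}$ are invertible and $p$-periodic, and $A_t=S_{t+1}\Gamma S_t^{-1}$. Hence
\begin{equation}
f^t_r=\sum_{i=1}^nc_i(t)\,\mu_i^{r-1}\,b_i(t-r)^\top,\qquad1\le r\le L,
\label{eq:floquet}
\end{equation}
with $p$-periodic vectors $c_i(t)\in\mathbb C^{n_y}$ and $b_i(t)\in\mathbb C^{n_u}$. Together they have $D=np(n_u+n_y)$ scalar entries. The systems excluded here lie in the zero set of a nonzero polynomial. So \eqref{eq:floquet} holds on a dense subset of $\mathcal M(n,p)$.

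Now treat $b$, $c$, and $\mu$ as indeterminates, and substitute \eqref{eq:floquet} into a polynomial of degree at most $k$. If the result is zero, the polynomial vanishes on the dense subset, and by continuity on all of $\mathcal M(n,p)$. The required dimension is therefore at most the rank of this linear substitution map.

Every polynomial in its image has degree at most $2k$ in $(b,c)$ and at most $kL$ in $\mu$. It is also invariant under permutations of the triples $(b_i,c_i,\mu_i)$. It is thus determined by the coefficients of those monomials whose $\mu$-exponents satisfy $a_1\ge\dots\ge a_n$.

There are $\binom{2k+D}{D}\le[\mathrm e(1+2k/D)]^D$ choices for the exponents of $(b,c)$. To count the $\mu$-exponents, put $x_i=a_i-a_{i+1}\ge0$, with $a_{n+1}=0$. Then $\sum_iix_i\le kL$. The disjoint unit cubes $x+[0,1)^n$ lie in the simplex $\{y\ge0:\sum_iiy_i\le kL+n^2\}$, whose volume is
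\[
\frac{(kL+n^2)^n}{(n!)^2}\le\Big[\mathrm e^2\,\frac kn\Big(1+\frac Ln\Big)\Big]^n .
\]
Here $n!\ge(n/\mathrm e)^n$ and $k\ge n$ were used. The logarithm of the dimension is therefore at most
\[
D\Big[1+\ln\Big(1+\frac{2k}D\Big)\Big]+n\Big[2+\ln\frac kn\Big]+n\ln\Big(1+\frac Ln\Big).
\]
For fixed $k$, the first term increases with $D$, and the second increases with $n\le k$. Since $D\le d$, $n\le d/2$, and $k\le18.5d$, the sum is at most $d(1+\ln38)+\frac d2(2+\ln37)+d<9d$.
\end{IEEEproof}

\subsection{Reduction to finitely many directions}

The next lemma converts the dimension count into a bound on the correlation between the noise and the model set. Combining tensor powers with an extremal set of points is a known device \cite{Barvinok}. Norming sets of this kind are applied to sketching on varieties in \cite{Zhang}.

\begin{lm}
\label{lm:norming}
Let $\mathcal A$ be an affine map from responses to a Euclidean space. There is a set $V$ of at most $\mathrm e^{9d(n,p)}$ unit vectors such that, for all vectors $z$ and all $f\in\mathcal M(n,p)$,
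\[
|z^\top\mathcal Af|\le\sqrt{\mathrm e}\,\norm{\mathcal Af}\max_{v\in V}|z^\top v| .
\]
\end{lm}

\begin{IEEEproof}
The claim is trivial if $\mathcal A$ vanishes on $\mathcal M(n,p)$. Otherwise, let $\mathcal K$ be the closure of the set of vectors $\mathcal Af/\norm{\mathcal Af}$ with $f\in\mathcal M(n,p)$ and $\mathcal Af\ne0$. Take $d$ and $k$ as in Lemma~\ref{lm:dim}. The tensors $v^{\otimes k}$, $v\in\mathcal K$, span the same space as the tensors $(\mathcal Af)^{\otimes k}$. The dimension $h$ of this space equals the dimension of the span of the coordinate functions of $f\mapsto(\mathcal Af)^{\otimes k}$. These are polynomials of degree at most $k$, so $h\le\mathrm e^{9d}$.

By compactness, there are $v_1,\dots,v_h\in\mathcal K$ that maximize $|\det(v_1^{\otimes k},\dots,v_h^{\otimes k})|$ in a fixed basis of this space. By Cramer's rule, each $v\in\mathcal K$ satisfies $v^{\otimes k}=\sum_i\alpha_iv_i^{\otimes k}$ with $|\alpha_i|\le1$. The inner product with $z^{\otimes k}$ gives $|z^\top v|^k\le h\max_i|z^\top v_i|^k$. Finally, $h^{1/k}\le\sqrt{\mathrm e}$.
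\end{IEEEproof}

\section{Algorithm \& Error Analysis}
\label{sec:algo}

\subsection{The rate-optimal estimator}

Define the periodic block-Hankel matrix
\[
H^q_\tau(f)=\big[f^{\tau+a}_{a+b}\big]_{a=0,\dots,q-1;\ b=1,\dots,q}.
\]
By \eqref{eq:imp}, $H^q_\tau(g)=\mathcal O^\tau_q\mathcal C^\tau_q$. Here $\mathcal O^\tau_q$ has block rows $C_{\tau+a}A_{\tau+a-1}\cdots A_\tau$, and $\mathcal C^\tau_q$ has block columns $A_{\tau-1}\cdots A_{\tau-b+1}B_{\tau-b}$. For state-space recovery, $q$ is fixed such that
\begin{equation}
\operatorname{rank}\mathcal O^\tau_{q-1}=\operatorname{rank}\mathcal C^\tau_q=n_\tau\quad\text{for all }\tau.
\label{eq:rank}
\end{equation}
By the Cayley--Hamilton theorem for the monodromy matrices, any $q>n_xP$ suffices. Let $J_1$ delete the last block row of a matrix, let $J_2$ delete the first, and let $J_3$ select the first.

Algorithm~\ref{al:1} combines penalized least squares \cite{Birge} with the shift method used in \cite{Verhaegen,YIS}.

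\begin{algorithm}[htb]
\caption{Identification of LTP systems of unknown order and period}
\label{al:1}
\begin{algorithmic}[1]
\State Find $\hat n\ge1$, $\hat p\in\mathcal P$, and $\hat g\in\mathcal M(\hat n,\hat p)$ that minimize
\[
\norm{Y-\Phi f}^2+220\,\sigma^2d(n,p)
\]
over $n\ge1$, $p\in\mathcal P$, and $f\in\mathcal M(n,p)$, to within $\sigma^2$.
\State Set $\hat H_\tau=H^q_\tau(\hat g)$. Given a threshold $\theta>0$, let $\hat P$ be the least $p\in\mathcal P$ with $\max_\tau\lVert\hat H_{\tau+p}-\hat H_\tau\rVert_2\le2\theta$.
\State For $\tau=0,\dots,\hat P-1$, let $\hat U_\tau$ contain the left singular vectors of $\hat H_\tau$ with singular values above $\theta$. Let $\hat n_\tau$ be their number.
\State With indices modulo $\hat P$, and with $\hat h_\tau$ the first block column of $\hat H_\tau$, set
\begin{equation}
\hat A_\tau=(J_1\hat U_{\tau+1})^\dagger J_2\hat U_\tau,\qquad\hat B_\tau=\hat U_{\tau+1}^\top\hat h_{\tau+1},\qquad\hat C_\tau=J_3\hat U_\tau.
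\label{eq:real}
\end{equation}
\end{algorithmic}
\end{algorithm}

Step~1 is nonconvex, and no polynomial-time solution is claimed. The remaining steps have the following deterministic property.

\begin{lm}
\label{lm:real}
Assume \eqref{eq:rank} and $P\in\mathcal P$. Apply Steps~2--4 to any response $\hat g$ with a period in $\mathcal P$, and let $\epsilon=\max_\tau\norm{H^q_\tau(\hat g-g)}_2$. There are $\theta_0,c>0$, depending only on the system, $q$, and $\mathcal P$, such that $\epsilon\le\theta\le\theta_0$ implies $\hat P=P$, $\hat n_\tau=n_\tau$, and $\mathcal E\le c\epsilon$.
\end{lm}

\begin{IEEEproof}
Write $H_\tau=H^q_\tau(g)$. Let $\gamma_0$ be the least nonzero singular value of these matrices, and take $\theta_0<\gamma_0/4$. By Weyl's inequality, exactly $n_\tau$ singular values of $\hat H_\tau$ exceed $\theta$. Let $\hat\Sigma_\tau$ contain them, and let $\hat V_\tau$ contain their right singular vectors. If $\Pi_\tau$ is the orthogonal projector onto the range of $\mathcal O^\tau_q$, then
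\[
(I-\Pi_\tau)\hat U_\tau=(I-\Pi_\tau)(\hat H_\tau-H_\tau)\hat V_\tau\hat\Sigma_\tau^{-1}.
\]
This has norm at most $\epsilon/(\gamma_0-\epsilon)\le1/3$. Put $S_\tau=(\mathcal O^\tau_q)^\dagger\hat U_\tau$. Then $\mathcal O^\tau_qS_\tau=\Pi_\tau\hat U_\tau$ has singular values in $[2/3,1]$. So $S_\tau$ and $S_\tau^{-1}$ are uniformly bounded, and $\hat U_\tau=\mathcal O^\tau_qS_\tau+O(\epsilon)$.

We have $J_2\mathcal O^\tau_q=J_1\mathcal O^{\tau+1}_qA_\tau$, and the first block column of $H_{\tau+1}$ is $\mathcal O^{\tau+1}_qB_\tau$. It follows that
\begin{align*}
J_2\hat U_\tau&=J_1\hat U_{\tau+1}S_{\tau+1}^{-1}A_\tau S_\tau+O(\epsilon),\\
\hat h_{\tau+1}&=\hat U_{\tau+1}S_{\tau+1}^{-1}B_\tau+O(\epsilon),\\
J_3\hat U_\tau&=C_\tau S_\tau+O(\epsilon).
\end{align*}
For small $\theta_0$, \eqref{eq:rank} shows that $J_1\hat U_{\tau+1}$ has full column rank and a bounded pseudo-inverse. The matrices \eqref{eq:real} are thus within $O(\epsilon)$ of $S_{\tau+1}^{-1}A_\tau S_\tau$, $S_{\tau+1}^{-1}B_\tau$, and $C_\tau S_\tau$. This gives $\mathcal E\le c\epsilon$, provided that $\hat P=P$.

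The period $P$ passes the test in Step~2 because $\epsilon\le\theta$. Suppose that the sequence $H_\tau$ has a period $p$. Repeat the calculation above with $\epsilon=0$ for all $\tau\in\mathbb Z$, choosing $\hat U_\tau$ as a function of $H_\tau$. This gives a $p$-periodic realization of $g$, so $p\ge P$. Hence $\max_\tau\norm{H_{\tau+p}-H_\tau}_2>0$ for every $p<P$. If $4\theta_0$ is smaller than all these numbers, no $p<P$ passes the test.
\end{IEEEproof}

The main result can now be stated.

\begin{thm}
\label{thm:1}
Under Assumptions~1--4, Algorithm~\ref{al:1} has the following properties, where $d=d(n_x,P)$.
\begin{enumerate}
\item For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}
\norm{\hat g-g}\le21\,\sigma\sqrt{\frac{d+\ln(1/\delta)}{\lambda T}}+4\sqrt{\frac\Lambda\lambda}\,\eta_L(g).
\label{eq:main}
\end{equation}
\item Consider data sets with strictly increasing $T$, where the system, $\mathcal P$, $\sigma$, $\lambda$, $\Lambda$, and $q$ are fixed and \eqref{eq:rank} holds. Let $L/\ln T\to\infty$ and $\theta=1/\ln T$. Then, w.p.~1, $\hat P=P$ and $\hat n_t=n_t$ for all large $T$, and
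\[
\mathcal E=O\big(\sqrt{(\ln T)/T}\big).
\]
\end{enumerate}
\end{thm}

\begin{IEEEproof}
For each $(n,p)$, apply Lemma~\ref{lm:norming} to $\mathcal Af=\Phi(f-g_{[0]})$. Assumption~4 gives $\Pr(|v^\top w|>x)\le2\exp(-x^2/(2\sigma^2))$ for a unit vector $v$. Thus, outside an event of probability $2\delta\mathrm e^{-d(n,p)}$, all $f\in\mathcal M(n,p)$ satisfy
\begin{equation}
|w^\top\Phi(f-g_{[0]})|\le Z_{n,p}\norm{\Phi(f-g_{[0]})},\qquad Z_{n,p}^2=2\mathrm e\sigma^2\big[10d(n,p)+\ln(1/\delta)\big].
\label{eq:unif}
\end{equation}
Since $2\sum_{n,p\ge1}\mathrm e^{-2np}\le2\mathrm e^{-2}/(1-\mathrm e^{-2})^2<1$, \eqref{eq:unif} holds for all $(n,p)$ together with probability at least $1-\delta$. We work on this event.

Put $\Delta=\Phi(\hat g-g_{[0]})$, $\zeta=\Phi(g-g_{[0]})$, and $\hat d=d(\hat n,\hat p)$. Comparing $\hat g$ with $g_{[0]}$ in Step~1 gives
\begin{align*}
\norm\Delta^2&\le2(\zeta+w)^\top\Delta+220\sigma^2(d-\hat d)+\sigma^2\\
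&\le\tfrac12\norm\Delta^2+4\norm\zeta^2+4Z_{\hat n,\hat p}^2+220\sigma^2(d-\hat d)+\sigma^2 .
\end{align*}
Now $4Z_{\hat n,\hat p}^2\le220\sigma^2\hat d+22\sigma^2\ln(1/\delta)$ and $d\ge2$, so
\[
\norm\Delta^2\le8\norm\zeta^2+441\sigma^2\big[d+\ln(1/\delta)\big].
\]
The response $\hat g-g_{[0]}$ has period $\operatorname{lcm}(\hat p,P)$ and lags at most $L$. Hence \eqref{eq:pe} gives $\norm\Delta\ge\sqrt{\lambda T}\norm{\hat g-g_{[0]}}$. Applying \eqref{eq:pe} to each $g_{[i]}$ gives $\norm\zeta\le\sqrt{\Lambda T}\,\eta_L(g)$. Together with $\norm{g-g_{[0]}}\le\eta_L(g)$, these bounds prove \eqref{eq:main}.

For part~2, the lower bound in \eqref{eq:pe} forces $L\le T$, so $d=O(\ln T)$. Stability and $L/\ln T\to\infty$ give $\eta_L(g)=O(1/T)$. Take $\delta=T^{-2}$ in \eqref{eq:main}. By the Borel--Cantelli lemma, $\norm{\hat g-g}=O(\sqrt{(\ln T)/T})$ w.p.~1. A response $f$ of period $Q$ satisfies $\norm{H^q_\tau(f)}_F^2\le\lceil q/Q\rceil Q\norm f^2$. Therefore $\epsilon\le(q+\bar P^2)^{1/2}\norm{\hat g-g}$. Eventually $\epsilon\le\theta\le\theta_0$, and Lemma~\ref{lm:real} completes the proof.
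\end{IEEEproof}

\begin{rmk}
By Lemma~\ref{lm:input}, Theorem~\ref{thm:1} applies to one experiment with $\mathcal P=\{1,\dots,\bar P\}$. It suffices to take a prime $N>\max(n_uL,\bar P)$ and $T\ge N\bar P^2$. The error bound then involves the true period $P$, and $\bar P$ affects only the required length.
\end{rmk}

\subsection{Polynomial-time variants}

Let $\mathcal P=\{P\}$. Let $\tilde g$ be the linear least squares estimate over all $P$-periodic responses with lags at most $L$. Two uses of $\tilde g$ are considered.

The first adapts the multiscale Hankel truncation of Lee \cite{Lee} to periodic systems. Let $L\ge2$ be a power of two. For $\ell=1,2,4,\dots,L/2$ and each $\tau$ modulo $P$, compute a best approximation $R^\ell_\tau$ of rank at most $n_x$ to $H^\ell_\tau(\tilde g)$ by singular value decomposition. For $\ell/2<r\le\ell$, let $\check g^t_r$ be the average of the blocks $(a,r-a)$ of $R^\ell_{t-a}$ over $a=0,\dots,r-1$. Set $\check g^t_r=0$ for $r>L/2$.

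The second passes $\tilde g$ directly to Steps~2--4 and randomizes the input. The principle that random regressors overcome arbitrary noise appears in \cite{Goldenshluger}.

\begin{thm}
\label{thm:2}
Let the system be stable and let $P$ be known.
\begin{enumerate}
\item If $n_x$ is known and Assumptions~3 and~4 hold, then, for an absolute constant $C$,
\[
\E\norm{\check g-g}^2\le C\ln L\left[\frac{\sigma^2n_x\big(P(n_u+n_y)+\ln L\big)}{\lambda T}+\frac\Lambda\lambda\,\eta_{L/2}(g)^2\right].
\]
\item Use one experiment with the input \eqref{eq:input}, where $T=NP$, $L=\lfloor N/n_u\rfloor$, and $N\to\infty$ through integers coprime to $P$. Let the $z_k$, $0\le k\le N/2$, be independent, with $z_k$ distributed as $-z_k$. Let the noise be any sequence, independent of the inputs, whose first $T$ samples satisfy $\norm w=O(T^{1-\gamma})$ w.p.~1 for some $\gamma>0$. Apply Steps~2--4 to $\tilde g$, with $\theta=1/\ln T$ and $q$ as in \eqref{eq:rank}. Then, w.p.~1, $\hat n_t=n_t$ for all large $T$, and
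\[
\mathcal E=O\big((1+\norm w)\sqrt{\ln T}/T\big).
\]
In particular, $\sup_t\E\norm{w(t)}^2<\infty$ implies $\mathcal E=O(T^{-1/2}\ln^{3/2}T)$ w.p.~1.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
Write $\tilde g=g_{[0]}+\beta+\xi$, where $\beta$ and $\xi$ are the least squares fits to $\zeta=\Phi(g-g_{[0]})$ and to $w$. By \eqref{eq:pe}, the fitting map has norm at most $(\lambda T)^{-1/2}$. Hence $\norm\beta\le\sqrt{\Lambda/\lambda}\,\eta_L(g)$.

\emph{Part 1.} The vector of coefficients of $\xi$ over one period is sub-Gaussian with parameter $\nu^2=\sigma^2P/(\lambda T)$. We first show that
\begin{equation}
\E\norm{H^\ell_\tau(\xi)}_2^2\le C\nu^2\ell\Big(n_u+n_y+\frac{\ln L}P\Big),
\label{eq:op}
\end{equation}
where $C$ may change from line to line. The following standard consequence of a net argument is used \cite[Section~4.4]{Vershynin}. If $X_1,\dots,X_K$ are random $m_1\times m_2$ matrices and $\operatorname{Re}(a^{\mathsf H}X_kb)$ is sub-Gaussian with parameter $\kappa^2$ for all unit $a,b$, then $\E\max_k\norm{X_k}_2^2\le C\kappa^2(m_1+m_2+\ln K)$.

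If $\ell\le P$, the entries of $H^\ell_\tau(\xi)$ are distinct coefficients of $\xi$. Then \eqref{eq:op} follows with $K=1$.

If $\ell>P$, let $K=\lceil2\ell/P\rceil\le\min(3\ell/P,L)$. Form the matrix with block indices modulo $KP$ whose block $(t,t-r)$ is $\xi^t_r$ for $1\le r<2\ell$, and whose other blocks are zero. Up to ordering, it contains $H^\ell_\tau(\xi)$ as a submatrix. It is block-circulant with blocks of size $Pn_y\times Pn_u$, so its norm is the largest norm of the $K$ DFT sums of these blocks. Each coefficient of $\xi$ occurs at most once in each sum. A unit bilinear form of such a sum is thus sub-Gaussian with parameter $K\nu^2$. This gives the bound $CK\nu^2[P(n_u+n_y)+\ln K]$, and hence \eqref{eq:op}.

Let $E_\tau=R^\ell_\tau-H^\ell_\tau(g)$. The matrix $H^\ell_\tau(g)=H^\ell_\tau(g_{[0]})$ has rank at most $n_x$. Optimality of $R^\ell_\tau$ therefore gives $\norm{E_\tau}_F^2\le2\langle H^\ell_\tau(\beta+\xi),E_\tau\rangle$. Since $E_\tau$ has rank at most $2n_x$,
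\[
\norm{E_\tau}_F^2\le8\norm{H^\ell_\tau(\beta)}_F^2+16n_x\norm{H^\ell_\tau(\xi)}_2^2 .
\]
By Jensen's inequality, the lags in $(\ell/2,\ell]$ contribute at most $\frac2{\ell P}\sum_{\tau=0}^{P-1}\norm{E_\tau}_F^2$ to $\norm{\check g-g}^2$. Also, $\sum_{\tau=0}^{P-1}\norm{H^\ell_\tau(\beta)}_F^2\le\ell P\norm\beta^2$. The expected contribution is thus at most
\[
16\norm\beta^2+Cn_x\nu^2\big(n_u+n_y+(\ln L)/P\big).
\]
There are $\log_2L$ values of $\ell$, and the lags above $L/2$ contribute at most $\eta_{L/2}(g)^2$. Since $\eta_L\le\eta_{L/2}$, part~1 follows.

\emph{Part 2.} By Lemma~\ref{lm:input}, $\lambda=\Lambda=1$. Hence $\beta$ is exponentially small in $T$, and
\[
\xi^\tau_r=\frac1N\sum_{0\le t<T,\ t\equiv\tau\ (\mathrm{mod}\ P)}w(t)u(t-r)^\top .
\]
Condition on the noise. By \eqref{eq:input}, each entry of $\xi^\tau_r$ has the form $\sum_kz_k\alpha_k$, with $\alpha_{N-k}=\bar\alpha_k$ determined by $w$. The $N$ instants in the sum are distinct modulo $N$, so Parseval's identity gives $\sum_k|\alpha_k|^2\le\norm w^2/N^2$.

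Pairing $k$ with $N-k$ yields independent, symmetric, bounded terms whose squared bounds sum to at most $2\norm w^2/N^2$. By Hoeffding's inequality, the entry exceeds $3\norm w\sqrt{\ln N}/N$ in modulus with probability at most $2N^{-9/4}$. Only a fixed number of entries occur in the matrices $H^q_\tau$. The Borel--Cantelli lemma gives $\epsilon=O((1+\norm w)\sqrt{\ln T}/T)=o(\theta)$ w.p.~1, and Lemma~\ref{lm:real} applies.

Finally, if the second moments are bounded, Markov's inequality gives $\Pr(\norm w^2>i^22^i)=O(i^{-2})$ for the first $2^i$ samples. By the Borel--Cantelli lemma and monotonicity in $T$, $\norm w^2=O(T\ln^2T)$ w.p.~1.
\end{IEEEproof}

\section{Optimality}
\label{sec:lower}

This section shows that neither an ensemble nor another periodic input improves the rate in Theorem~\ref{thm:1}. Let $w\sim\mathcal N(0,\sigma^2I)$ and $d=d(n_x,P)$. Let $\mathcal G$ be the set of responses of stable $P$-periodic systems of order at most $n_x$ with $\eta_L(g)\le\sigma\sqrt{d/T}$.

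A \emph{design} consists of any number of experiments with fixed lengths that sum to $T$. The inputs are periodic, are recorded over whole input periods, and are chosen in advance, possibly at random. They obey the power constraint $\E\sum_{i,t}\norm{u^i(t)}^2\le n_uT$. The minimax risk is
\[
\mathcal R=\inf_{\text{design},\ \hat g}\ \sup_{g\in\mathcal G}\E\norm{\hat g-g}^2 .
\]

\begin{thm}
\label{thm:3}
The minimax risk has the following properties.
\begin{enumerate}
\item If $T$ is a multiple of $NP$ for some $N\ge n_uL$ coprime to $P$, then $\mathcal R\le940\,\sigma^2d/T$, and one experiment achieves this bound.
\item If $2\le n_x<L$, then $\mathcal R\ge\sigma^2d/(25000\,T)$.
\item If $T<n_uP\min(L,n_xP)$, then $\mathcal R=\infty$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
\emph{Part 1.} By Lemma~\ref{lm:input} and \eqref{eq:main}, $\Pr(\norm{\hat g-g}^2>625\sigma^2(d+x)/T)\le\mathrm e^{-x}$ for $x>0$. Integrate over $x$ and use $d\ge2$.

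\emph{Part 2.} We apply Fano's inequality \cite{Cover} coordinatewise. Let the responses $\phi_{i,a}$, $1\le i\le s$, $1\le a\le M$, be orthonormal for a Hilbert seminorm $\norm\cdot_*$. Suppose that the average of $\E\norm{\Phi\phi_{i,a}}^2$ over $(i,a)$ is at most $\kappa T$. Draw independent uniform symbols $\chi_i=(\varepsilon_i,a_i)\in\{\pm1\}\times\{1,\dots,M\}$, and set
\[
g=\alpha\sum_{i=1}^s\varepsilon_i\phi_{i,a_i},\qquad\alpha^2=\frac{\sigma^2\ln(2M)}{2\kappa T}.
\]
Comparison with the distribution of pure noise bounds the mutual information between the symbols and the data:
\[
\mathcal I\le\frac{\E\norm{\Phi g}^2}{2\sigma^2}\le\frac s4\ln(2M).
\]
Decode $\chi_i$ as the point $\pm\alpha\phi_{i,a}$ nearest to the projection of $\hat g$ on $\operatorname{span}_a\phi_{i,a}$. Let $\bar\pi$ be the average error probability, and let $h_{\mathrm b}$ be the binary entropy. Independence, Fano's inequality, and concavity give
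\[
\mathcal I\ge s\big[(1-\bar\pi)\ln(2M)-h_{\mathrm b}(\bar\pi)\big].
\]
Since $h_{\mathrm b}(1/8)<0.55\ln2$, the two bounds force $\bar\pi>1/8$. Distinct points $\pm\alpha\phi_{i,a}$ are at least $\sqrt2\alpha$ apart. Each decoding error thus contributes at least $\alpha^2/2$ to $\norm{\hat g-g}_*^2$, and
\begin{equation}
\E\norm{\hat g-g}_*^2\ge\frac{\sigma^2s\ln(2M)}{32\kappa T}.
\label{eq:fano}
\end{equation}
Three families are used. Let $m$ be an input channel with expected energy at most $T$. Because whole periods are recorded, delaying an input does not change its energy.

(a) Take $M=1$ and $\norm\cdot_*=\norm\cdot$. Let the $\phi_{i,1}$ be all responses with a single nonzero entry per period, equal to $\sqrt P$ and located in column $m$ at a lag of at most $n_x$. Their linear combinations are realized by storing the last $n_x$ values of $u_m$. They have no tail, so they lie in $\mathcal G$. Here $s=n_xPn_y$, and averaging over the phase gives $\kappa=1$. By \eqref{eq:fano},
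\[
\mathcal R\ge\frac{\sigma^2n_xPn_y}{47T}.
\]

(b) Do the same with the entry located in the first row and any column. These responses are realized by storing the partial sums of the next $n_x$ values of the first output. Here $s=n_xPn_u$, and averaging over the phase and the channel gives $\kappa=1$. Hence
\[
\mathcal R\ge\frac{\sigma^2n_xPn_u}{47T}.
\]

(c) The last family is a damped version of the sparse Fourier family considered in \cite{Ostrovskii}. Let $\rho=2^{-1/L}$ and $K=\lfloor(L-1)/2\rfloor\ge L/4$. For $1\le k\le K$, let $\phi_k$ be the time-invariant response whose only nonzero entry, in position $(1,m)$, is
\[
\rho^r\sqrt{2/L}\,\cos(2\pi kr/L),\qquad r\ge1 .
\]
Let $\norm f_*$ be the $\mathcal H_2$ norm of $(\rho^{-r}f^t_r)_{r\le L}$. The $\phi_k$ are orthonormal for this seminorm, and $\norm{f_{[0]}}\le\norm f_*\le2\norm f$. Select $s=\lfloor n_x/2\rfloor\ge n_x/3$ disjoint groups of $M=\lfloor K/s\rfloor\ge1$ frequencies. Then $sM\ge K/2\ge L/8$.

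In each experiment, put $v(t)=\sum_{l\ge0}2^{-l}u_m(t-lL)$. Its energy is at most four times that of $u_m$. The output of $\phi_k$ is $\sum_{r=1}^L\sqrt{2/L}\cos(2\pi kr/L)\rho^rv(t-r)$. Bessel's inequality gives $\sum_k\E\norm{\Phi\phi_k}^2\le4LT$, so $\kappa=32$ is admissible.

Each resulting $g$ is stable and has order at most $2s\le n_x$. Since $2M\le3L/n_x$,
\[
\eta_L(g)^2=\norm{g_{[0]}}^2\le\alpha^2s=\frac{\sigma^2s\ln(2M)}{64T}\le\frac{\sigma^2d}T,
\]
so $g\in\mathcal G$. Moreover, $M=\lfloor(L-1)/(2s)\rfloor$ implies $L\le n_x(M+1)$, and thus $1+L/n_x\le(2M)^2$. Now \eqref{eq:fano} gives
\[
\mathcal R\ge\frac{\sigma^2s\ln(2M)}{4096\,T}\ge\frac{\sigma^2n_x\ln(1+L/n_x)}{24576\,T}.
\]
Combining (a)--(c) yields $\sigma^2d/T\le(47+47+24576)\mathcal R$.

\emph{Part 3.} Let $\ell=\min(L,n_xP)$. Some phase $\tau$ is sampled fewer than $n_u\ell$ times. Consider the responses that vanish outside the first row, the phase $\tau$, and the lags $r\le\ell$. They form a linear space of dimension $n_u\ell$. This space lies in $\mathcal G$, since it suffices to store the partial sums for the next $\lceil\ell/P\rceil\le n_x$ instants of phase $\tau$. For every input, $\Phi$ has a nontrivial kernel on this space. Under an isotropic Gaussian prior of variance $\alpha^2$, the posterior variance along the kernel remains $\alpha^2$. Hence $\mathcal R\ge\alpha^2$ for every $\alpha$.
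\end{IEEEproof}

Under the conditions of parts~1 and~2, the minimax risk is therefore
\[
\mathcal R\asymp\frac{\sigma^2n_x\big[P(n_u+n_y)+\ln(1+L/n_x)\big]}T,
\]
with absolute constants. Part~3 shows that, for $L\le n_xP$, the requirement $T\ge n_uLP$ implied by part~1 is necessary for every design.

\section{Conclusions}

One periodic experiment suffices to identify a stable LTP system at the minimax $\mathcal H_2$ rate, provided that the experiment is long enough, the noise is sub-Gaussian, and the impulse response beyond the chosen horizon is small. The order need not be known, and an upper bound on the period is enough. The analysis rests on a polynomial dimension count in Floquet coordinates, which makes the squared error linear in the period and independent of the conditioning of the realization. For a known period, subspace methods give a near-optimal rate when the order is known, and strong consistency under second-moment noise bounds when the input is randomized. Whether the exact rate can be attained in polynomial time for general LTP systems is left open.

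\end{document}
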